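# Inverse reinforcement learning from one converging demonstration: sharp error rates for analytic agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a feedback controller can be queried away from the single trajectory from which it is learned. The agent has $n\ge2$ states, known analytic control-affine dynamics, a known control penalty, and a bounded analytic controller. Its trajectory converges to a set-point, excites every mode, and is measured to precision $\varepsilon$. Under a nonresonance condition satisfied by almost all stable closed-loop poles, the best achievable error is $\exp(-\Theta((\log1/\varepsilon)^{1/n}))$. The same rate holds for the reward of a fully actuated agent. On polydiscs in coordinates that linearize the closed loop, the exact constant in the exponent is obtained from an obstacle problem. On these domains, knowledge that the demonstrator is optimal leaves the constant unchanged when one input enters one state equation. It multiplies the constant by exactly $n^{1/n}$ when the agent is fully actuated and the poles are real.

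## I. Introduction

Starting from the idea that a learned controller can stand in for a demonstrator [1], this paper asks how far the stand-in can be trusted. Model-based inverse reinforcement learning (IRL) can use optimal actions at arbitrary states [2], [3], but a demonstration that settles at a set-point visits very few states. Self, Mahmud, Hareland, and Kamalapurkar [1] therefore fit a controller to the demonstration and query it elsewhere. Their error bound compares the approximation error of a fixed feature set with its excitation level. Both shrink as features are added, so the attainable accuracy is left undetermined.

Shumaylov et al. [4] characterize when one exact trajectory determines an analytic vector field, and show that a planar spiral does. Their least-squares error bound needs a mixing invariant measure on a set of uniqueness, which a converging trajectory does not provide. Finite dictionaries are treated in [5], and their conditioning in one state variable in [6]. Stable extrapolation in one variable is studied in [7]. The closest quantitative results are those of Coman and Poletsky [8] and Kadyrov and Lawrence [9]. For real Diophantine exponents, they show that the largest size of a degree-$d$ polynomial bounded by one on a compact piece of an exponential curve in $\mathbb C^n$ is $\exp(\Theta(d^n\log d))$.

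This paper treats the whole decaying trajectory, without a fixed dictionary or degree. Under the assumptions of Section III, the first contribution is the sharp error rate for the controller, including the exact constant on linearizing polydiscs. The second concerns a choice made in [1], where the controller is fitted without using its optimality. On the same polydiscs, this choice costs nothing in the exponent for one input entering one state equation. For a fully actuated agent with real poles, using optimality is equivalent to improving the precision from $\varepsilon$ to $\varepsilon^n$.

The key idea is to select features by maximizing a weighted Cauchy determinant, which gives the upper and lower bounds together. Optimality is then exploited through determinants of shifted Laplace transforms. Several ingredients are borrowed: biorthogonal exponentials [10], the maximal-volume principle [11], constrained equilibrium measures [12], and their representation by superposition [13]. The use of auxiliary determinants is modeled on the Siegel–Shidlovsky method in transcendence theory.

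Section II fixes notation and Section III formulates the problem. Section IV treats controller estimation, and Section V adds optimality and treats the reward. Section VI gives examples and Section VII concludes.

## II. Notation

Throughout, $\varepsilon$ is small, $L:=\log(1/\varepsilon)$, and $k:=L^{1/n}$. Positive constants $c,C$ do not depend on $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$. The supremum norm on $K$ is $\|\cdot\|_K$. The vector $y^-$ is $y$ without its first entry.

Let $\mathcal I:=\mathbb Z_{\ge0}^n\setminus\{0\}$. For $\lambda\in\mathbb C^n$ and a multi-index $\alpha$, write $\lambda_\alpha:=\alpha\cdot\lambda$ and $s_\alpha:=\lambda_\alpha/k$. The right half-plane $\mathbb H$ has Green function
$$G(s,s'):=\log\left|\frac{s+\overline{s'}}{s-s'}\right|=\frac12\log\left(1+\frac{4\operatorname{Re}s\operatorname{Re}s'}{|s-s'|^2}\right),$$
and $U^\mu:=\int G(\cdot,s')\,d\mu(s')$. Standard potential theory is used as in [14]. In particular, a subharmonic function on an open subset of $\mathbb H$ is nonpositive if it is bounded above and its upper limits at finite boundary points are nonpositive.

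## III. Problem Formulation

Consider an agent with known dynamics
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad n\ge2,$$
where $f(0)=0$ and $g(0)\ne0$. It operates in a closed box $X$ with the origin in its interior, and minimizes $\int_0^\infty (Q(x)+u^TRu)\,dt$. The matrix $R\succ0$ is known and $Q$ is unknown.

For $V$ real analytic near $X$ with $V(0)=0$, let
$$u_V:=-\tfrac12R^{-1}g^T\nabla V,\qquad Q_V:=-\nabla V^Tf+u_V^TRu_V.$$
Call $V$ *admissible* if $V$ and $Q_V$ are bounded below on $X$ by a positive multiple of $|x|^2$. Since $Q_V+u^TRu+\dot V=(u-u_V)^TR(u-u_V)$, a trajectory of $u_V$ that converges to the origin within $X$ is optimal for $Q_V$ among all such trajectories from the same state.

The demonstrator has an admissible value function $V^*$, controller $u^*$, and reward $Q^*$. With $\tilde V:=V-V^*$ and $\tilde u:=u_V-u^*$,
$$Q_V-Q^*=-\nabla\tilde V^T\big(f+gu^*+\tfrac12g\tilde u\big)=-\nabla\tilde V^T(f+gu^*)+\tilde u^TR\tilde u.\tag{1}$$

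The following assumptions are in force throughout.

**Assumption 1.** The functions $f,g,V^*$ are holomorphic near the closure of a bounded domain $\Omega\subset\mathbb C^n$ containing $X$. The demonstration $x(\cdot)$ stays in the interior of $X$ and converges to the origin.

**Assumption 2.** The Jacobian of $f+gu^*$ at the origin has eigenvalues $-\lambda_j$ with $\operatorname{Re}\lambda_j>0$. For every $\eta>0$ there is $c_\eta>0$ such that $|\gamma\cdot\lambda|\ge c_\eta e^{-\eta|\gamma|}$ for all $\gamma\in\mathbb Z^n\setminus\{0\}$.

By the Borel–Cantelli lemma, this bound holds for almost every spectrum with a given number of conjugate pairs. It always holds if $n=2$ and the poles are not real. Poincaré's linearization theorem [15] now gives a local biholomorphism $\varphi$, fixing the origin, such that $z=\varphi(x)$ obeys $\dot z_j=-\lambda_jz_j$. Its entries are chosen real, or in conjugate pairs, at real states. Let
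$$P_\tau:=\{z:|z_j|<e^{-\tau\operatorname{Re}\lambda_j},\ j=1,\dots,n\}.$$

**Assumption 3.** The map $\varphi$ is holomorphic near $\overline\Omega$ and is scaled so that $\varphi(\Omega)\subset P_0$. Every entry of $a:=\varphi(x(0))$ is nonzero.

Some such conditions are needed. If $a_j=0$, then $z_j$ vanishes on the demonstration. If $\lambda_\alpha=\lambda_\beta$, then so does $a^\beta z^\alpha-a^\alpha z^\beta$.

For large $\tau$, the local inverse of $\varphi$ defines $\Omega_\tau:=\varphi^{-1}(P_\tau)$. Call $\Omega$ *modal* if $\varphi$ is injective near $\overline\Omega$ and $\varphi(\Omega)=P_0$. In that case $\Omega_\tau$ is defined for all $\tau>0$ and is the image of $\Omega$ after time $\tau$ under the closed-loop flow.

Fix $M>\|u^*\|_\Omega$. Consider holomorphic controllers $u$ on $\Omega$ that are real on $X$ and satisfy $u(0)=0$ and $\|u\|_\Omega\le M$. Let $\mathcal C_\varepsilon$ consist of those having a closed-loop trajectory $x_u$ in $X$ that converges to the origin and satisfies
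$$|x_u(t)-x(t)|+|u(x_u(t))-u^*(x(t))|\le\varepsilon,\qquad t\ge0.$$
Let $\mathcal V_\varepsilon$ consist of the admissible $V$ for which $u_V$ extends to a member of $\mathcal C_\varepsilon$.

These sets measure the unavoidable error. With measurement errors up to $\varepsilon/2$, every candidate that fits the data lies in $\mathcal C_\varepsilon$. Conversely, every member of $\mathcal C_\varepsilon$ can produce the same data as $u^*$. The set $\mathcal V_\varepsilon$ plays this role for a learner that uses optimality.

**Lemma 1.** There are $c,C>0$ such that:

1. If $u\in\mathcal C_\varepsilon$, then $|(u-u^*)(x(t))|\le C\varepsilon$ for all $t$.
2. If $\tilde u$ is holomorphic on $\Omega$ and real on $X$, with $\tilde u(0)=0$, $\|\tilde u\|_\Omega\le c$, and $|\tilde u(x(t))|\le c\varepsilon$ for all $t$, then $u^*+\tilde u\in\mathcal C_\varepsilon$.
3. If $\tilde V$ is real analytic near $X$, with $\tilde V(0)=0$, $\nabla\tilde V(0)=0$, and $\|\tilde V\|_{C^2(X)}\le c$, then $V^*+\tilde V$ is admissible.

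*Proof.* Cauchy's estimates bound the Lipschitz constant of $u$ on $X$, which gives part 1.

For part 2, start $x_u$ at $x(0)$ and let $e:=x_u-x$. Then $\dot e=J(t)e+O(|e|^2+c|e|+c\varepsilon)$, where $J(t)$ converges to a Hurwitz matrix and so is uniformly exponentially stable. For small $c$, variation of constants and continuation give $|e|\le Cc\varepsilon$. Thus $x_u$ stays in $X$ and enters a small neighborhood of the origin. There it converges, because $|\tilde u(x)|\le Cc|x|$.

Part 3 follows from (1), since $|\tilde V|$ and $|Q_V-Q^*|$ are at most $Cc|x|^2$. ∎

The two-constants theorem [16] is also used. If $K\subset\Omega$ is compact and $E\subset\Omega$ contains a ball of $\mathbb R^n$ or $\mathbb C^n$, there is $\vartheta\in(0,1)$ such that every bounded holomorphic $F$ satisfies
$$\|F\|_K\le\|F\|_E^{\vartheta}\,\|F\|_\Omega^{1-\vartheta}.\tag{2}$$

## IV. Optimal Controller Estimation

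### A. Controller Estimation Formulation

Let $\mathcal F$ be the set of power series $F=\sum_{\alpha\in\mathcal I}w_\alpha z^\alpha$ with weights $|w_\alpha|\le1$. Along the demonstration, $F$ produces the signal
$$h_F(t)=\sum_{\alpha}w_\alpha a^\alpha e^{-\lambda_\alpha t}.$$
The uncertainty in one weight is
$$\rho_\alpha:=\sup\{|w_\alpha|:F\in\mathcal F,\ \|h_F\|_\infty\le\varepsilon\}.$$
Any signal with $|h(t)|\le Ce^{-ct}$, such as $h_F$, can be split at time $CL$ to give
$$\|h\|_1\le C\sqrt L(\|h\|_2+\varepsilon),\qquad\|h\|_2\le C\sqrt L(\|h\|_\infty+\varepsilon).\tag{3}$$

Let $q_\alpha:=-\log|a^\alpha|$, which is comparable to $|\alpha|$. Select a finite feature set $A\subset\mathcal I$ that maximizes
$$\sum_{\alpha\in A}(L-q_\alpha)-\sum_{\{\alpha,\beta\}\subset A,\ \alpha\ne\beta}G(\lambda_\alpha,\lambda_\beta).$$
Deleting an index with $q_\alpha>L$ increases this quantity. A maximizer therefore exists and lies in $\mathcal I_L:=\{\alpha:q_\alpha\le L\}$, which has $O(L^n)$ elements.

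For $\alpha\in\mathcal I$, let $U_\alpha:=\sum_{\beta\in A\setminus\{\alpha\}}G(\lambda_\alpha,\lambda_\beta)$. Deleting, adding, or exchanging one index gives
$$U_\alpha+q_\alpha\le L\quad(\alpha\in A),\qquad U_\alpha+q_\alpha\ge L\quad(\alpha\notin A),\tag{4}$$
$$U_\beta+G(\lambda_\alpha,\lambda_\beta)+q_\beta\le U_\alpha+q_\alpha\quad(\beta\in A,\ \alpha\notin A).\tag{5}$$

Given a signal $y$, let $(\hat w_\alpha)_{\alpha\in A}$ minimize $\|y-\sum_A\hat w_\alpha a^\alpha e^{-\lambda_\alpha t}\|_2$. This is the regression of [1], with a continuous history stack and the features in $A$. It uses $\lambda$ and $\varphi$, and serves here as a tool for bounding $\mathcal C_\varepsilon$.

### B. Analysis

Define
$$r_\alpha:=\min\{1,e^{U_\alpha+q_\alpha-L}\},\qquad d_\alpha:=\min\Big\{1,\min_{\beta\ne\alpha}|\lambda_\alpha-\lambda_\beta|\Big\}.$$

**Theorem 1.** If $F\in\mathcal F$ and $\|y-h_F\|_2\le L\varepsilon$, then $|\hat w_\alpha-w_\alpha|\le L^Cr_\alpha/d_\alpha$ for $\alpha\in A$. Moreover,
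$$L^{-C}r_\alpha\le\rho_\alpha\le L^Cr_\alpha/d_\alpha,\qquad\alpha\in\mathcal I_L,$$
and the lower bound is achieved by a polynomial with exponents in $\mathcal I_L$.

*Proof.* Let $B_\alpha(s):=\prod_{\beta\in A\setminus\{\alpha\}}(s-\lambda_\beta)/(s+\bar\lambda_\beta)$. For $\alpha\in A$, let $K_\alpha$ have Laplace transform
$$\Phi_\alpha(s):=\frac{2\operatorname{Re}\lambda_\alpha}{s+\bar\lambda_\alpha}\,\frac{B_\alpha(s)}{B_\alpha(\lambda_\alpha)}.$$
Its conjugate lies in the span of the regressors, and $\Phi_\alpha(\lambda_\beta)=\delta_{\alpha\beta}$ for $\beta\in A$. Hence $\hat w_\alpha a^\alpha=\int_0^\infty yK_\alpha\,dt$. Plancherel's theorem gives $\|K_\alpha\|_2=(2\operatorname{Re}\lambda_\alpha)^{1/2}e^{U_\alpha}$, while
$$|\Phi_\alpha(\lambda_\beta)|=\frac{2\operatorname{Re}\lambda_\alpha}{|\lambda_\alpha-\lambda_\beta|}e^{U_\alpha-U_\beta},\qquad\beta\notin A.$$
Therefore
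$$|\hat w_\alpha-w_\alpha|\le\frac{CL}{d_\alpha}e^{U_\alpha+q_\alpha}\Big(L\varepsilon+\sum_{\beta\notin A}e^{-U_\beta-q_\beta}\Big).$$
By (4), the terms of the sum are at most $\min\{\varepsilon,e^{-q_\beta}\}$, so the sum is at most $L^C\varepsilon$. This proves the first claim. Taking $y=0$ and using (3) bounds $\rho_\alpha$ for $\alpha\in A$. For $\alpha\notin A$ the upper bound is trivial, since $r_\alpha=1$.

For the lower bound, take $\alpha\in\mathcal I_L$ and let $h$ have Laplace transform $1/((s+\lambda_\alpha)B_\alpha(-s))$. Then $\|h\|_2\le C$. By partial fractions, the coefficient of $e^{-\lambda_\alpha t}$ has modulus $e^{U_\alpha}$. For $\beta\in A\setminus\{\alpha\}$, the coefficient of $e^{-\lambda_\beta t}$ has modulus at most
$$2\exp\sum_{\gamma\in(A\cup\{\alpha\})\setminus\{\beta\}}G(\lambda_\beta,\lambda_\gamma).$$
Multiply $h$ by $\min\{\varepsilon,e^{-U_\alpha-q_\alpha}\}$. The resulting weights satisfy $|w_\alpha|=r_\alpha$ and $|w_\beta|\le2$, by (4) if $\alpha\in A$ and by (5) otherwise.

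Now divide each weight $w_\beta$, including $w_\alpha$, by $\lambda_\beta$. This replaces the signal by its integral over $[t,\infty)$, which is at most $CL\varepsilon$ by (3). Division by $CL$ completes the proof. ∎

To describe the limit, let $\sigma$ be the image of Lebesgue measure on $\mathbb R^n_{\ge0}$ under $y\mapsto\lambda\cdot y$. Its support $S$ is the cone generated by the $\lambda_j$. A continuous $v:\overline{\mathbb H}\to[0,\ell]$ solves the *obstacle problem at level $\ell$* if the distribution $\mu:=\Delta v/2\pi$ on $\mathbb H$ satisfies
$$0\le\mu\le\sigma,\qquad\mu=\sigma\ \text{ on }\{v>0\},\qquad v=\ell\ \text{ on }i\mathbb R.\tag{6}$$
If $v$ solves it at level 1, then $v_\ell(s):=\ell v(\ell^{-1/n}s)$ solves it at level $\ell$.

**Theorem 2.** At level 1, problem (6) has a unique solution, and $v=1-U^\mu$. The number
$$\xi:=\min\{\operatorname{Re}s:s\in S,\ v(s)=0\}$$
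is finite and positive. Uniformly for bounded $s_\alpha$,
$$\rho_\alpha=\varepsilon^{\,v(s_\alpha)+o(1)}.$$
There are also indices $\alpha\notin A$, depending on $\varepsilon$, with $\operatorname{Re}s_\alpha\to\xi$.

*Proof. Comparison.* Let $v,\bar v$ be solutions at levels $\ell\le\bar\ell$. On $\{v>\bar v\}$, the measure of $v$ is $\sigma$, so $v-\bar v$ is subharmonic. The maximum principle gives $v\le\bar v$, and hence uniqueness.

*Convergence.* The measures $\sigma_L:=L^{-1}\sum_{\mathcal I}\delta_{s_\alpha}$ converge vaguely to $\sigma$. Pass to a subsequence along which $\mu_L:=L^{-1}\sum_A\delta_{s_\alpha}$ converges to some $\mu\le\sigma$.

Consider a disc of radius $r\le1$ in a fixed bounded set. Fixing $n-1$ coordinates of $\alpha$ shows that its $\sigma_L$-mass is at most $C(r+1/k)$, and its $\sigma$-mass at most $Cr$. For bounded $s_\alpha$, Assumption 2 gives $\log(1/d_\alpha)=o(k)$. Integrating the mass bound against $dr/r$ over $[d_\alpha/k,\delta]$ yields
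$$\frac1L\sum_{\beta\ne\alpha}\log^+\frac{\delta}{|s_\alpha-s_\beta|}\le C\delta+o(1).\tag{7}$$
The corresponding integral against $\sigma$ is at most $C\delta$.

Define $G_\delta$ by replacing $|s-s'|$ with $\max\{|s-s'|,\delta\}$ in the second formula for $G$. It is continuous, and $0\le G-G_\delta\le\log^+(\delta/|s-s'|)$. Thus (7) controls the singularity of $G$.

To control the tails, note that $G\ge c$ for any two points of $S$ with real parts in $[T,2T]$, with $c$ independent of $T$. By (4), each such shell has $\mu_L$-mass at most $C$. Since $G(s,s')\le C|s|/\operatorname{Re}s'$ when $\operatorname{Re}s'\ge2|s|$, the mass beyond a large $T$ contributes at most $C|s|/T$ to the potential. The same bounds hold for $\mu$.

It follows that $U^\mu$ is continuous on $\overline{\mathbb H}$, vanishes on $i\mathbb R$, and satisfies
$$U_\alpha/L=U^\mu(s_\alpha)+o(1)\quad\text{uniformly for bounded }s_\alpha.\tag{8}$$

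*Identification.* For bounded $s_\alpha$, $q_\alpha=O(k)=o(L)$ because $n\ge2$. By (4) and (8), $U^\mu\le1$ on $\operatorname{supp}\mu$ and $U^\mu\ge1$ on $\operatorname{supp}(\sigma-\mu)$. The maximum principle, applied to the potentials of compact restrictions of $\mu$, gives $U^\mu\le1$ everywhere.

Hence $v:=1-U^\mu$ solves (6). By uniqueness, (8) holds without passing to a subsequence, and Theorem 1 gives the formula for $\rho_\alpha$. The $\sigma$-masses of the shells are unbounded, so $\mu\ne\sigma$ and $\xi<\infty$. Since $v(0)=1$, $\xi>0$.

*Omitted indices.* Take $s_0\in S$ with $v(s_0)=0$ and $\operatorname{Re}s_0=\xi$. Points of $\operatorname{supp}(\sigma-\mu)$ are limits of points $s_\alpha$ with $\alpha\notin A$. It therefore suffices to show that $\ell^{-1/n}s_0\in\operatorname{supp}(\sigma-\mu)$ for every $\ell\in(0,1)$.

Otherwise, $\Delta v_\ell=2\pi\sigma$ on a disc $D\subset\mathbb H$ about $s_0$. Let $O$ be the component of $D\cup\{s\in\mathbb H:v_\ell(s)>0\}$ containing $D$. On $O$, the function $v-v_\ell$ is nonnegative and superharmonic. It vanishes at $s_0$, hence throughout $O$.

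Since $v-v_\ell=1-\ell$ on $i\mathbb R$, the boundary of $O$ avoids that axis, and so $v_\ell=0$ on $\partial O$. The maximum principle gives $v_\ell=0$ on $O$, contradicting $\sigma(D)>0$. ∎

**Theorem 3.** Every $u\in\mathcal C_\varepsilon$ satisfies $\|u-u^*\|_X\le e^{-ck}$. If $\Omega$ is modal, then for each $\tau>0$,
$$\sup_{u\in\mathcal C_\varepsilon}\|u-u^*\|_{\Omega_\tau}=\exp\Big(-(\tau\xi+o(1))(\log1/\varepsilon)^{1/n}\Big).$$

*Proof.* Let $F\in\mathcal F$ satisfy $\|h_F\|_\infty\le\varepsilon$, and fix $\delta>0$. By Theorem 2, the $O(L)$ weights with $\operatorname{Re}s_\alpha\le\xi-\delta$ are at most $\varepsilon^c$. The remaining terms sum on $P_\tau$ to at most $Ck^ne^{-\tau(\xi-\delta)k}$. Hence
$$\|F\|_{P_\tau}\le e^{-(\tau\xi-o(1))k}.\tag{9}$$

If $\Omega$ is modal, Lemma 1 and Cauchy's estimates allow (9) to be applied to the entries of $(u-u^*)\circ\varphi^{-1}/C$. In general, rescale a small polydisc on which $\varphi^{-1}$ exists, and restart the demonstration after it enters that polydisc. This only changes $a$. Then (9) gives the bound near the origin, and (2) extends it to $X$.

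For the lower bound, apply Theorem 1 to the indices $\alpha\notin A$ of Theorem 2. The resulting polynomial $F$ has $|w_\alpha|\ge L^{-C}$. Conjugating its coefficients and exchanging conjugate coordinates gives $F^\#$ with $F^\#\circ\varphi=\overline{F\circ\varphi}$ on $X$. One of $(F+F^\#)/2$ and $(F-F^\#)/2i$ retains half the modulus of that weight.

Divide this polynomial by a power of $L$ and compose with $\varphi$. The resulting function $p$ is real on $X$, vanishes at the origin, and satisfies
$$\|p\|_\Omega+\|\nabla p\|_\Omega\le\frac1L,\qquad|p(x(t))|\le\frac\varepsilon L,\qquad\|p\|_{\Omega_\tau}\ge e^{-(\tau\xi+o(1))k}.\tag{10}$$
The last inequality is Cauchy's estimate, and it holds whenever $\Omega_\tau$ is defined. By Lemma 1, adding $p$ to one entry of $u^*$ gives a member of $\mathcal C_\varepsilon$. ∎

### C. Explicit Constants

**Proposition 1.** If the poles are real, the zero set of $v$ is $[\xi,\infty)$, where
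$$\xi=(\kappa_n\,n!\,\lambda_1\cdots\lambda_n)^{1/n},\qquad\kappa_n:=\frac1{\pi^2}\int_{\mathbb R}\frac{d\eta}{\cosh^n\eta}.$$
In this case $d\mu/d\sigma$ is positive and continuous on $(0,\infty)$.

If $n=2$ and $\lambda_{1,2}=|\lambda_1|e^{\pm i\theta}$ with $0<\theta<\pi/2$, then
$$\xi=\frac{2\operatorname{Re}\lambda_1}{\sqrt{\pi(\pi-2\theta)}},\qquad v(s_\alpha)>0\iff\alpha_1\alpha_2<\frac{L}{\pi(\pi-2\theta)}.$$

*Proof.* Take $\theta=0$ in the real case. On $\overline{\mathbb H}$, let
$$\omega(s):=\max\Big\{0,\ 1-\frac{\operatorname{Re}\arcsin s}{\pi/2-\theta}\Big\}.$$
Its zero set $Z$ is the region on and to the right of the hyperbola $\eta\mapsto\cosh(\eta+i\theta)$, or $[1,\infty)$ when $\theta=0$. The set $Z$ is mapped into itself by dilations with factor at least one.

For $\theta>0$, $\omega$ is piecewise linear in the conformal coordinate $\arcsin s$. It follows that $\Delta\omega/2\pi$ is the measure $d\eta/(\pi(\pi-2\theta))$ on the hyperbola. The case $\theta=0$ follows by taking limits.

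For $b>0$, put $v(s):=\int_0^1\omega(s/(b\ell^{1/n}))\,d\ell$. This function equals one on $i\mathbb R$ and has zero set $bZ$. Its measure is the image of $d\ell\,d\eta/(\pi(\pi-2\theta))$ on $(0,1)\times\mathbb R$ under
$$(\ell,\eta)\mapsto b\,\ell^{1/n}\cosh(\eta+i\theta).$$
The part $\ell\ge1$ maps into $bZ$. Thus $v$ solves (6) provided the image of the measure on all of $(0,\infty)\times\mathbb R$ is $\sigma$, and then $\xi=b\cos\theta$.

For real poles, that image gives $[0,r]$ the mass $\kappa_n(r/b)^n$, whereas $\sigma([0,r])=r^n/(n!\prod_j\lambda_j)$. This determines $b$. The density of $\mu$ at $r$ is a constant multiple of $\int_0^{\min\{r,\xi\}}t^{n-1}(r^2-t^2)^{-1/2}dt$, which is positive and continuous.

For the planar case, write $y=\sqrt P(e^\eta,e^{-\eta})$. Then $dy=dP\,d\eta$ and $\lambda\cdot y=2|\lambda_1|\sqrt P\cosh(\eta+i\theta)$. The substitution $P=\ell/(\pi(\pi-2\theta))$ gives both claims. ∎

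For real poles, order the weights by $\lambda_\alpha$. For any $\kappa<\kappa_n$, the first $\kappa\log(1/\varepsilon)$ weights are determined to within a positive power of $\varepsilon$. This fails for $\kappa>\kappa_n$. The threshold depends only on the dimension, with $\kappa_2=2/\pi^2$ and $\kappa_3=1/(2\pi)$.

## V. Inverse Reinforcement Learning

### A. Utilizing Optimality

For a fully actuated agent, the control reveals the entire gradient of the value function along the demonstration. Thus $n$ signals share one set of weights. This subsection shows that the signals are not redundant. The poles are assumed real throughout the subsection.

Given coefficients $c_\alpha$ with $\sum|\alpha||c_\alpha|<\infty$, define the $\mathbb C^n$-valued functions
$$h(t):=\sum_\alpha c_\alpha\begin{bmatrix}1\\\alpha^-\end{bmatrix}e^{-\lambda_\alpha t},\qquad Y(s):=\sum_\alpha\frac{c_\alpha}{\lambda_\alpha-s}\begin{bmatrix}1\\\alpha^-\end{bmatrix}.$$
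If $c_\alpha=w_\alpha a^\alpha$, then $h$ lists $F,z_2\partial_2F,\dots,z_n\partial_nF$ along the demonstration. Since $Y(s)=\int_0^\infty e^{st}h(t)\,dt$ for $\operatorname{Re}s\le0$,
$$N:=\sup_{\operatorname{Re}s\le0}|Y(s)|\le\|h\|_1.$$

Let $Y_1$ be the first entry of $Y$ and let $\psi:=Y^-/Y_1$. Multiplying $F$ by $(z/a)^\gamma$ replaces $Y$ by
$$Y^{(\gamma)}(s):=Y_1(s-\lambda_\gamma)\begin{bmatrix}1\\\psi_\gamma(s)\end{bmatrix},\qquad\psi_\gamma(s):=\psi(s-\lambda_\gamma)+\gamma^-.$$
Let $\mathcal D$ be the finite family of determinants $\det[Y^{(\gamma_1)},\dots,Y^{(\gamma_n)}]$ with $\gamma_i\in\{0,1\}^n$. Each is bounded by $CN^n$ on the left half-plane. Its poles are nevertheless *simple*, because at $\lambda_\beta$ the residue of every column is a multiple of $[1;\beta^-]$. The next lemma shows that these determinants cannot all be small through cancellation.

**Lemma 2.** Let $\Lambda:=\sum_j\lambda_j$ and let $J=s_0+[-\Lambda,\Lambda]$ with $s_0\notin\mathbb R$. There is $c>0$, depending only on $\lambda$, such that
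$$\max_{D\in\mathcal D}\|D\|_J\ge c\min_J|Y_1|^n.$$

*Proof.* Assume that $Y_1$ has no zero on $J$. Fix a smooth $\chi$ supported in $(-1,1)^n$ with $\sum_{\gamma\in\mathbb Z^n}\chi(y-\gamma)=1$, and define
$$\Psi(y):=\sum_{\gamma\in\mathbb Z^n}\chi(y-\gamma)\,\psi_\gamma(s_0+\lambda\cdot y),\qquad y\in\mathbb R^n.$$
Only values of $\psi$ on $J$ occur, and $\Psi(y)-y^-$ is $\mathbb Z^n$-periodic. By Stokes' theorem on the torus, the Jacobian determinant of $y\mapsto[\lambda\cdot y;\Psi(y)]$ has the same mean as that of $y\mapsto[\lambda\cdot y;y^-]$, namely $\lambda_1$. Its modulus is therefore at least $\lambda_1$ at some $y\in[0,1]^n$.

At that point put $s:=s_0+\lambda\cdot y$. Modulo $d(\lambda\cdot y)$,
$$d\Psi=\sum_{\gamma\in\{0,1\}^n}\big(\psi_\gamma(s)-\psi_0(s)\big)\,d\chi(y-\gamma).$$
The Jacobian is thus a linear combination, with bounded coefficients, of determinants of $n-1$ vectors $\psi_{\gamma_i}(s)-\psi_0(s)$. Each of these equals $\pm D(s)/\prod_{i=1}^nY_1(s-\lambda_{\gamma_i})$ for some $D\in\mathcal D$ with $\gamma_n=0$. All the points $s-\lambda_{\gamma_i}$ lie in $J$, and the claim follows. ∎

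Two classical results are used next.

* *Compactness* [17, Thm. 4.1.9]. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence with a subharmonic $L^1_{\rm loc}$ limit. A continuous upper bound for the limit holds for that subsequence up to $o(1)$ on compact sets.
* *Minimum modulus* [18, Ch. I, Thm. 11]. Let $F$ be holomorphic on $|s|\le2er$, with $F(0)=1$ and $|F|\le e^H$. Then $\log|F|\ge-C_rH$ on $|s|\le r$, outside discs whose radii sum to at most $1/2$.

**Lemma 3.** Let $L\to\infty$, with coefficients depending on $L$, and suppose that $\sum|\alpha||c_\alpha|\le e^{o(L)}$ and $N\le e^{-\ell L+o(L)}$. Then, uniformly for bounded $s_\alpha$,
$$|c_\alpha|\le\exp\big(L\bar\Gamma(s_\alpha)+o(L)\big)$$
in each of the following cases:

1. $\ell=1$ and $\bar\Gamma(s)=-v(n^{-1/n}s)$.
2. The coefficients are supported in $kE$, and $\bar\Gamma=U^\nu-\ell$. Here $E\subset\mathbb R_{\ge0}^n$ is bounded with boundary of measure zero, and $n\nu$ is the image of Lebesgue measure on $E$ under $y\mapsto\lambda\cdot y$.

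*Proof.* Extend $\bar\Gamma$ by $-\ell$ to the left half-plane. It suffices to show that every sequence has a subsequence satisfying the claim.

*Limits.* Let $A^+:=\mathcal I$ in case 1, and $A^+:=(\mathcal I\cap kE)+\{0,1\}^n$ in case 2. The measures $L^{-1}\sum_{A^+}\delta_{s_\beta}$ converge to $\nu^+$, which is $\sigma$ or $n\nu$, respectively. For fixed $T$, let
$$\Pi(s):=\prod_{\beta\in A^+,\ s_\beta\le T}(s-s_\beta).$$
Then $L^{-1}\log|\Pi|$ converges to the continuous function $\int_0^T\log|s-s'|\,d\nu^+(s')$, in $L^1_{\rm loc}$ and locally uniformly off $\mathbb R$. By (7), at each root $s_\alpha$ the quantity $L^{-1}\log|\Pi'(s_\alpha)|$ differs from this function by $o(1)$.

For $Z\in\mathcal D\cup\{Y_1\}$, the function $L^{-1}\log|Z(ks)\Pi(s)|$ is subharmonic on $|s|<T$. It is locally uniformly bounded above, by the sub-mean-value inequality and the bound $|Z(s)|\le e^{o(L)}(1+|\operatorname{Im}s|^{-n})$.

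By compactness and a diagonal argument, $L^{-1}\log|Z(k\,\cdot)|$ has a subsequential limit $\Gamma_Z$ on $\mathbb C$. Either $\Gamma_Z\equiv-\infty$, in which case the bounds below are immediate, or $\Gamma_Z$ is locally a subharmonic function plus a continuous one, with
$$\Gamma_Z\le0,\qquad\Delta\Gamma_Z\ge-2\pi\nu^+.$$

*The determinants.* For $D\in\mathcal D$, $\Gamma_D\le-n\ell$ on the left half-plane. This extends to $i\mathbb R$ because a half-plane is not thin at its boundary.

In case 1, $\Gamma_D+v_n$ is subharmonic on $\{s\in\mathbb H:v_n(s)>0\}$, bounded above, and nonpositive on the rest of $\overline{\mathbb H}$. In case 2, $\Gamma_D-nU^\nu$ is subharmonic and bounded above on $\mathbb H$. In both cases the maximum principle gives $\Gamma_D\le n\bar\Gamma$. Consequently,
$$|D(ks)|\le e^{nL\bar\Gamma(s)+o(L)}\quad\text{locally uniformly off }\mathbb R.\tag{11}$$

*The first entry.* Suppose that $|Y_1(\zeta_L)|\ge e^{L(\bar\Gamma(s_0)+\eta)}$ along a subsequence, where $\eta>0$ and $\zeta_L/k\to s_0\notin\mathbb R$. Let $H(r)$ be the maximum of $\log|Y_1|$ on $|s-\zeta_L|\le r$. Then $H(1)\ge-CL$ and $H(ck)\le o(L)$. Since $H$ is convex in $\log r$, for each fixed $r>1$,
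$$H(r)-H(1)=O(L/\log k)=o(L).$$

Apply the minimum modulus theorem, with radius $\Lambda+1$, about a point where $H(1)$ is attained. The exceptional discs occupy a set of heights of length at most one. Some horizontal segment of length $2\Lambda$, at bounded distance from $\zeta_L$, therefore satisfies $|Y_1|\ge e^{L(\bar\Gamma(s_0)+\eta)-o(L)}$ throughout. Lemma 2 then contradicts (11).

Thus $\Gamma_{Y_1}\le\bar\Gamma$ off $\mathbb R$, and hence everywhere. The value of $Y_1(ks)\Pi(s)$ at $s_\alpha$ has modulus $|c_\alpha\Pi'(s_\alpha)|/k$. The upper bound in the compactness theorem, together with the estimate for $\Pi'(s_\alpha)$, proves the claim. ∎

The first case of Lemma 3 will bound the estimation error. The second yields a matching perturbation.

**Lemma 4.** Let $\bar\xi>n^{1/n}\xi$. For small $\varepsilon$, there is a real polynomial $F\in\mathcal F$ of degree $O(k)$ such that $F$ and all $z_j\partial_jF$ are bounded by $\varepsilon$ along the demonstration, while $|w_\alpha|=1$ for some $\alpha$ with $s_\alpha\le\bar\xi$.

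*Proof. Choice of exponents.* Choose $\ell>1$ with $\xi_1:=(n\ell)^{1/n}\xi<\bar\xi$, and let $n\nu_0$ be the measure of $v_{n\ell}$. By Theorem 2 and Proposition 1, $U^{\nu_0}=\ell$ on $[\xi_1,\infty)$, and $n\nu_0=b\sigma$ for a continuous function $0<b\le1$.

On the positive axis, $G(s,s')$ increases in $s$ for $s<s'$ and decreases for $s>s'$. Deleting the mass of $\nu_0$ beyond a large $T$ therefore makes its potential strictly decreasing on $[\xi_1,\infty)$, while keeping the value at $\xi_1$ above one. Deleting the mass in a short interval $[0,\delta]$ changes the potential uniformly little. Hence $\nu:=\nu_0|_{[\delta,T]}$ can be chosen so that
$$\bar U:=\max_{s\ge0}U^\nu(s)>\max\Big\{1,\ \sup_{s\ge\bar\xi}U^\nu(s)\Big\}.\tag{12}$$
The set
$$E:=\Big\{y\ge0:\ \delta\le\lambda\cdot y\le T,\ \ \lambda_1y_1\ge\big(1-b(\lambda\cdot y)^{1/(n-1)}\big)\lambda\cdot y\Big\}$$
occupies the fraction $b(r)$ of each simplex $\lambda\cdot y=r\in[\delta,T]$. It therefore satisfies the conditions of Lemma 3, case 2.

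*Choice of coefficients.* Let $j_L$ be the largest integer with $nj_L<\#(\mathcal I\cap kE)$. Choose $j_L$ distinct points $t_j\in[\delta k,Tk]$ with $L^{-1}\sum_j\delta_{t_j/k}\to\nu$. Counting equations gives real coefficients, supported in $kE$, such that
$$Y(-t_j)=0\ \text{ for all }j,\qquad\max_\alpha|c_\alpha|=1.$$

Let $\ell_0\in[0,\infty]$ be a subsequential limit of $-L^{-1}\log N$. Lemma 3 and the normalization imply $\ell_0\le\bar U$, and
$$|c_\alpha|\le e^{L(U^\nu(s_\alpha)-\ell_0)+o(L)}.\tag{13}$$

Let $B(s):=\prod_j(s-t_j)/(s+t_j)$. Truncating $G$ as in Theorem 2 shows that $|B(ks)|\le e^{-LU^\nu(s)+o(L)}$ on bounded subsets of $\overline{\mathbb H}$. The rational function $BY$ vanishes at infinity and has poles only at the $\lambda_\alpha$. Its partial fraction expansion and (13) give
$$|B(s)Y(s)|\le\frac{e^{-\ell_0L+o(L)}}{\operatorname{dist}(s,[\delta k,Tk])}.\tag{14}$$

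Suppose that $\ell_0<\bar U$. Since $|Y(ks)|\le e^{o(L)}$ on compact sets off $\mathbb R$, there are $\eta>0$ and a small disc off $\mathbb R$, near a maximizer in (12), on which $|(BY)(ks)|\le e^{-(\ell_0+\eta)L}$. Apply the two-constants theorem, with (14), on the Riemann sphere minus a thin neighborhood of $[\delta,T]$. It gives $|BY|\le e^{-(\ell_0+\eta')L}$ on $i\mathbb R$ for some $\eta'>0$. Since $|B|=1$ there, this contradicts the definition of $\ell_0$. Hence every subsequential limit equals $\bar U$.

*The polynomial.* By (14) and Plancherel's theorem, $\|h\|_2\le e^{-\bar UL+o(L)}$. Splitting at time $CL$ gives the same bound for $\int_0^\infty(1+t)|h(t)|\,dt$.

Set $w_\alpha:=c_\alpha/(\lambda_\alpha^2a^\alpha)$. Along the demonstration, $F$ and $z_j\partial_jF$ for $j\ge2$ are double tail integrals of entries of $h$, and $\sum_j\lambda_jz_j\partial_jF$ is a single one. Thus $F$ and every $z_j\partial_jF$ are at most $e^{-\bar UL+o(L)}$ there.

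Since $|\lambda_\alpha^2a^\alpha|=e^{o(L)}$, normalizing to $\max|w_\alpha|=1$ preserves this bound, which is below $\varepsilon$. By (12) and (13), the maximum occurs at an index with $s_\alpha\le\bar\xi$. ∎

### B. Analysis

The main result is summarized in the following theorem. The poles need not be real except in part 3.

**Theorem 4.** Under Assumptions 1–3, the following hold.

1. For every number of inputs,
$$e^{-C(\log1/\varepsilon)^{1/n}}\le\sup_{V\in\mathcal V_\varepsilon}\|u_V-u^*\|_X\le e^{-c(\log1/\varepsilon)^{1/n}}.$$
If $m=n$ and $g$ is invertible on $X$, bounds of the same form hold for $\sup_{\mathcal V_\varepsilon}\|Q_V-Q^*\|_X$.

2. Let $\Omega$ be modal, $m=1$, and $g=[0;\dots;0;g_n]$ with $g_n$ nowhere zero on $X$. Then for each $\tau>0$,
$$\sup_{V\in\mathcal V_\varepsilon}\|u_V-u^*\|_{\Omega_\tau}=\exp\Big(-(\tau\xi+o(1))(\log1/\varepsilon)^{1/n}\Big).$$

3. Let $\Omega$ be modal, $m=n$, $g$ invertible on $\overline\Omega$, and the poles real. Then every $V\in\mathcal V_\varepsilon$ extends holomorphically to $\Omega$. For each $\tau>0$, both $\sup_{\mathcal V_\varepsilon}\|u_V-u^*\|_{\Omega_\tau}$ and $\sup_{\mathcal V_\varepsilon}\|Q_V-Q^*\|_{\Omega_\tau}$ are of the form
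$$\exp\Big(-(\tau\xi+o(1))(n\log1/\varepsilon)^{1/n}\Big).$$

*Proof. Part 1.* The upper bound for the controller is Theorem 3. If $g$ is invertible, then $\nabla\tilde V=-2g^{-T}R\tilde u$, and (1) gives the upper bound for the reward.

For the lower bounds, take $p$ from (10) and an index $j$ for which row $j$ of $g(0)$ is nonzero. Consider $\tilde V_1:=p^2$ and $\tilde V_2:=x_jp^2$. The associated controller perturbations contain the factor $p$, so $V^*+\tilde V_i\in\mathcal V_\varepsilon$ by Lemma 1. With $e_j$ the $j$th unit vector,
$$\tilde u_2-x_j\tilde u_1=-\tfrac12p^2R^{-1}g^Te_j.$$
For a large fixed $\tau$, one of the $\tilde u_i$ therefore has norm at least $e^{-Ck}$ on $\Omega_\tau$. By (2), the same holds on $X$ with a larger $C$.

For this perturbation, let $\eta:=\|Q_V-Q^*\|_X$. Then $|Q_V-Q^*|\le\min\{\eta,C|x|^2\}\le C\sqrt\eta\,|x|$ on $X$. Trajectories of $f+gu^*+g\tilde u/2$ that start in a small real ball decay exponentially, uniformly in $\varepsilon$. Integrating (1) along them gives $|\tilde V|\le C\sqrt\eta$ on that ball. By (2) and Cauchy's estimates, $\|\tilde u\|_X\le C\eta^{\vartheta/2}$. Hence $\eta\ge e^{-Ck}$.

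*Part 2.* The upper bound is Theorem 3. For the lower bound, let
$$\tilde V(x):=-2R\int_0^{x_n}(p/g_n)(x_1,\dots,x_{n-1},r)\,dr.$$
Then $\tilde u=p$, both $\tilde V$ and $\nabla\tilde V$ vanish at the origin, and $\|\tilde V\|_{C^2(X)}\le C/L$. Lemma 1 and (10) give the result.

*Part 3.* For $V\in\mathcal V_\varepsilon$, the field $-2g^{-T}R\tilde u$ is bounded and holomorphic on $\Omega$. Its Jacobian is symmetric on $X$, and hence on $\Omega$. Since $\Omega$ is simply connected, $\tilde V$ extends to $\Omega$, and $F:=\tilde V\circ\varphi^{-1}/C$ belongs to $\mathcal F$.

Along the demonstration, $\nabla F=O(\varepsilon)$ by Lemma 1. The demonstration has finite length and ends at the origin, so $F=O(\varepsilon)$ there as well. By (3), $N\le CL\varepsilon$. Lemma 3, case 1, gives
$$|w_\alpha|\le\varepsilon^{\,v(n^{-1/n}s_\alpha)-o(1)}\quad\text{for bounded }s_\alpha.$$
The summation leading to (9) now bounds $F$ and $\nabla F$ on $P_\tau$ by $e^{-(\tau n^{1/n}\xi-o(1))k}$. With (1), this proves both upper bounds.

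For the lower bounds, fix $\bar\xi\in(n^{1/n}\xi,\,2n^{1/n}\xi)$, take $F$ from Lemma 4, and let
$$\tilde V:=L^{-C}(z_1\cdots z_nF)\circ\varphi.$$
The identity $\partial_j(z_1\cdots z_nF)=(F+z_j\partial_jF)\prod_{i\ne j}z_i$ shows that $\nabla\tilde V$ vanishes at the origin and is $O(L^{-C}\varepsilon)$ along the demonstration. For large $C$, Lemma 1 gives $V^*+\tilde V\in\mathcal V_\varepsilon$.

The polynomial $\tilde V\circ\varphi^{-1}$ has a weight of modulus $L^{-C}$ at an index with $s_\alpha\le\bar\xi+o(1)$. Cauchy's estimate and the invertibility of $g$ give
$$\|\tilde u\|_{\Omega_\tau}\ge e^{-(\tau\bar\xi+o(1))k}.$$

In the coordinates $z$, the term $-\nabla\tilde V^T(f+gu^*)$ of (1) is obtained by multiplying each weight by $\lambda_\alpha$, so it obeys the same lower bound. The remaining term $\tilde u^TR\tilde u$ is at most $e^{-(2\tau n^{1/n}\xi-o(1))k}$ by the upper bound already proved, and is negligible. Letting $\bar\xi$ decrease to $n^{1/n}\xi$ completes the proof. ∎

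## VI. Examples

The constants are evaluated below for two linear-quadratic demonstrators, observed by a learner that knows only that the controller is analytic and bounded. In both, $\varphi$ is linear, so modal domains of any size are available. The values are asymptotic predictions rather than simulation results.

### A. A Single Input

In the tracking example of [1], the closed-loop error dynamics have characteristic polynomial $s^2+0.730s+0.592$. Thus $\lambda_{1,2}\approx0.365\pm0.677i$, and every nonzero initial error excites both modes.

By Proposition 1, the weight of $z^\alpha$ has a positive accuracy exponent in the region $\alpha_1\alpha_2<0.322L$, and $\xi\approx0.414$. By Theorems 3 and 4, the controller error on $\Omega_\tau$ is $\exp(-(\xi\tau+o(1))\sqrt L)$, whether or not optimality is used.

### B. Full Actuation

Let $\dot x=u\in\mathbb R^2$, $R=I$, and $Q^*=x_1^2+2x_2^2$, with both initial coordinates nonzero. Then $\lambda=(1,\sqrt2)$ and $\xi=2^{5/4}/\pi\approx0.757$.

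A controller estimate that ignores optimality has worst-case error at least $\exp(-(\xi\tau+o(1))\sqrt L)$. Any consistent admissible value function attains the constant $\sqrt2\,\xi\approx1.071$, for both the controller and the reward.

## VII. Conclusion

Under Assumptions 1–3, one converging demonstration determines an analytic controller throughout the operating region, with an error that decays more slowly than every power of the measurement error. On modal domains, an obstacle problem built from the closed-loop poles gives the exact constant. For fully actuated agents with real poles, estimating the controller without imposing optimality requires asymptotically $n$ times as many digits of precision for the same accuracy.

The exact constant under optimality remains open for $1<m<n$ and for full actuation with complex poles, where only the order of the exponent is proved here. Future work also includes recursive estimators that attain these rates.
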